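\documentclass[a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem*{corollary*}{Corollary}
\newtheorem*{remark*}{Remark}
\newcommand{\F}{\mathbb F}
\newcommand{\K}{\mathbb K}
\newcommand{\W}{\mathcal W}
\newcommand{\C}{\mathcal C}
\newcommand{\Gb}{\overline G}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dft}{def}
\DeclareMathOperator{\chr}{char}

\title{On Index Coding for Complementary Graphs\\ when One Broadcast Rate is Bounded}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Over a common field, the vector linear broadcast rates of an $n$-vertex side-information graph and of its complement have product at least $n$. This Nordhaus-Gaddum type bound can fail for unrestricted index codes, but in the known examples it fails by an unbounded factor only when both rates are unbounded. We ask whether a graph of bounded broadcast rate must have a complement of broadcast rate $\Omega(n)$. The answer is yes up to rate $2$, and no at every larger rate. For all $a>2$ and $0<\gamma<1/4$, we give an explicit infinite family of undirected graphs of broadcast rate at most $a$ whose complements have broadcast rate at most $n\,2^{-(\log n)^\gamma}$. The two codes are vector linear over any two prescribed finite fields of different characteristics. In contrast, for vector linear codes over finite fields of equal characteristic, the infimum of the complement's rate per vertex is exactly $1/a$ for every $a\ge2$.
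\end{abstract}

\section{Introduction}
In index coding \cite{BK,BBJK}, a source serves $n$ receivers with a single broadcast. Each receiver wants one message and already holds the messages of its neighbours in a \textit{side-information graph} $G$. The \textit{broadcast rate} $\beta(G)$ is the least asymptotic number of transmitted symbols per message symbol. Restricting to vector linear codes over a field $\F$ gives the rate $\beta_{vl}^{\F}(G)$, also studied as the fractional Haemers bound \cite{BC}.

Passing from $G$ to its complement $\Gb$ exchanges side information and interference, so one expects that the two problems cannot both be easy. In analogy with the bound of Nordhaus and Gaddum \cite{NG} for the chromatic number, Bhavana and Krishnan \cite{MK} proved that
\begin{equation}\label{ng}
\beta_{vl}^{\F}(G)\,\beta_{vl}^{\F}(\Gb)\ge n .
\end{equation}
They also showed that $\beta(G)$ is at least the circular clique number of $\Gb$. In particular, if $\beta(G)$ is close to $2$ then $\Gb$ has no short odd cycles.

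The bound (\ref{ng}) does not extend to $\beta$. For the graphs of Alon \cite{Alon} and of Lubetzky and Stav \cite{LS}, both rates are $\exp(O(\sqrt{\log n\log\log n}))$, the two codes being linear in different characteristics. Other graphs of Frankl-Wilson type \cite{FW}, such as those used in \cite{BBG}, give rates $O(\log n)$ and $n^{1-\Omega(1)}$. In these families both rates tend to infinity. Each half of what a bounded rate would require is known separately. Blasiak, Kleinberg and Lubetzky \cite{BKL} found graphs of bounded broadcast rate whose complements have unbounded fractional chromatic number. Golovnev and Haviv \cite{GH} found graphs without short odd cycles and with rate $n^{1-\Omega(1)}$; see also the triangle-free constructions in \cite{BSY,HX}. The codes of \cite{GH} exist over every finite field, so by (\ref{ng}) the complementary problems have no linear codes of bounded rate.

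This leaves a question which, to our knowledge, has not been considered: \emph{if $\beta(G)$ is bounded, or even close to $2$, must $\beta(\Gb)$ be a constant fraction of $n$?}

Our main contribution is a negative answer at every rate above $2$. After the definitions in Section \ref{secdef}, we show in Section \ref{secapprox} that the identity matrix can be approximated in rank by matrices supported on inclusions between subspaces, when the entries and the subspaces are in different characteristics. In Section \ref{secgraphs} we apply this to orthogonality graphs of symplectic subspaces. For all $a>2$ and $0<\gamma<1/4$, we obtain infinitely many undirected graphs with
\[
\beta(G)\le a,\qquad \beta(\Gb)\le n\,2^{-(\log n)^\gamma}.
\]
As a by-product, a graph of broadcast rate at most $a$ can have vector linear rate at least $2^{(\log n)^\gamma}$ over every finite field. The separation in \cite{BKL2} is polynomial in $n$, but there the non-linear rate grows as well.

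Our second contribution (Section \ref{sectrade}) completes the tradeoff. For every $a\ge1$ we determine the infimum of the complement's rate per vertex, over all graphs of rate at most $a$. We do so both for unrestricted codes and for vector linear codes over any two finite fields. In particular, Kneser graphs show that (\ref{ng}) is asymptotically tight at every real rate $a\ge2$. Section \ref{secdisc} lists open questions.

\textit{Notations and Terminology}: Graphs are finite, simple, undirected and non-empty. We write $\alpha(G)$ for the independence number, $\chi_f(G)$ for the fractional chromatic number, and $[m]$ for $\{1,\dots,m\}$. Logarithms are to base $2$. The letters $\F$ and $\K$ always denote finite fields, and $I$ is an identity matrix. For a subspace $U$ of $V$, $U^j$ is the direct sum of $j$ copies of $U$ inside $V^j$.

\section{Definitions}\label{secdef}
An \textit{index code} for $G$ over a finite alphabet $\Sigma$ is a map $E:\Sigma^{V(G)}\to\Sigma'$ such that, for each vertex $v$, the message $x_v$ is determined by $E(x)$ and the messages of the neighbours of $v$. Its rate is $\log|\Sigma'|/\log|\Sigma|$, and $\beta(G)$ is the infimum of these rates. By repeating a code and embedding alphabets, rate $\beta(G)+o(1)$ is achievable with $T$-bit messages and binary codewords as $T\to\infty$.

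The rate $\beta_{vl}^{\F}(G)$ is the infimum over codes with $\Sigma=\F^T$ and $E$ linear. It does not increase when $\F$ is replaced by an extension field. We use the standard bounds \cite{BBJK,BKL}
\[
\alpha(G)\le\beta(G)\le\beta_{vl}^{\F}(G)\le\chi_f(\Gb).
\]

A matrix $M$ over $\F$ with $T\times T$ blocks $M_{uv}$, $u,v\in V(G)$, \textit{fits} $G$ if every $M_{vv}$ is invertible and $M_{uv}=0$ for all distinct non-adjacent $u,v$. Broadcasting the coordinates of $Mx$ in a basis of the column space of $M$ is then an index code. Hence
\begin{equation}\label{fit}
\beta_{vl}^{\F}(G)\le\rank(M)/T .
\end{equation}

We quote the following two results.

\begin{lemma}[{\cite[Theorem 2 and Lemma 3]{MK}}]\label{known}
Inequality (\ref{ng}) holds for every $n$-vertex graph $G$ and every $\F$. Moreover, $\beta(G)$ is at least the circular clique number of $\Gb$. In particular, $\beta(G)\ge2+1/k$ if $\Gb$ has an induced cycle of length $2k+1$.
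\end{lemma}

Our question concerns the following quantities, defined for real $a\ge1$:
\begin{align*}
\rho(a)&=\inf\left\{\frac{\beta(\Gb)}{|V(G)|}:\ \beta(G)\le a\right\},\\
\rho_{\F,\K}(a)&=\inf\left\{\frac{\beta_{vl}^{\K}(\Gb)}{|V(G)|}:\ \beta_{vl}^{\F}(G)\le a\right\}.
\end{align*}

\section{Approximating the Identity along Subspace Inclusions}\label{secapprox}
In this section, subspaces are over $\F$, while matrices and their ranks are over $\K$. Only Lemma \ref{sym} and Theorem \ref{decay} are used later.

\subsection{Families of pairs and labelled networks}
A pair $(U,W)$ of subspaces of a finite-dimensional space $V$ has \textit{type} $(t,d)$ if
\[
t=\dim\frac{U}{U\cap W},\qquad d=\dim\frac{U+W}{U\cap W}.
\]
Thus $t=0$ means $U\subseteq W$. The pair is \textit{complementary} if $U\oplus W=V$.

A \textit{family} $\W=(U_i,W_i)_{i\in J}$ is a finite non-empty list of pairs in one space, with repetitions allowed. Its \textit{multiple} $N\W$ repeats every entry $N$ times. A matrix $A\in\K^{J\times J}$ is \textit{admissible} for $\W$ if
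\[
A_{ji}\ne0\ \Longrightarrow\ U_i\subseteq W_j .
\]
Let $r(\W)$ be the least rank of $I-A$ over admissible $A$. Block diagonal matrices show that $r$ is subadditive under concatenation of families. We may therefore define the \textit{defect}
\[
\dft(\W)=\lim_{N\to\infty}\frac{r(N\W)}{N|J|}=\inf_N\frac{r(N\W)}{N|J|}.
\]
It has two immediate properties.
\begin{itemize}
\item[(D1)] Taking multiples preserves the defect. If a family is split into parts, its defect is at most the largest defect of a part.
\item[(D2)] The defect does not increase if the pairs are replaced by other pairs in such a way that every inclusion $U_i\subseteq W_j$ is retained.
\end{itemize}

For $0\le t\le d$, let $\C(t,d)$ list every complementary pair of type $(t,d)$ in $\F^d$ once, and put
\[
e(t,d)=\dft(\C(t,d)).
\]
Taking $A=I$ gives $e(0,d)=0$. Our aim is to make $e(t,d)$ small with $t/d$ close to $1/2$.

\begin{lemma}\label{sym}
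(a) A family that lists the pairs of one $GL(V)$-orbit of type $(t,d)$, each equally often, has defect at most $e(t,d)$.

(b) We have $e(jt,jd)\le e(t,d)$ for all integers $j\ge0$, and $e(t',d')\le e(t,d)$ whenever $0\le t'\le t\le d\le d'$.
\end{lemma}
\begin{IEEEproof}
(a) Split the family according to the value of $(U\cap W,U+W)$. The stabilizer of these two subspaces induces the full general linear group on their quotient. So, in that quotient, each part is a multiple of $\C(t,d)$. Passing to the quotient does not affect inclusions, and (D1) applies.

(b) Replace each pair $(U,W)$ of $\C(t,d)$ by $(U^j,W^j)$ in the first case. In the second case, embed $\F^d$ in $\F^{d'}$ and replace it by a complementary pair $(U',W')$ with $U'\subseteq U$, $\dim U'=t'$ and $W'\supseteq W$. By (D2), the new family and all its translates under the general linear group have defect at most $e(t,d)$. The concatenation of these translates is a multiple of $\C(jt,jd)$ or $\C(t',d')$ respectively. Now apply (D1).
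\end{IEEEproof}

A \textit{labelled network} on a finite set $X$ is a finite acyclic digraph, possibly with parallel edges, with the following data. For each $x\in X$ there is an input node without incoming edges and an output node without outgoing edges. Each edge has a weight in $\K$, and each node $u$ has a subspace $L(u)$ of a fixed space $V$ as its label. The type of an edge $u\to u'$ is the type of $(L(u),L(u'))$. The \textit{transfer matrix} has as its $(y,x)$ entry the sum, over paths from input $x$ to output $y$, of the product of the weights.

If labels increase along every edge, the transfer matrix is admissible for the family of input-output pairs. The next lemma bounds the price of edges along which they do not.

Linear circuits over one field, labelled by subspaces over another and used recursively on their wires, appear in OpenAI's work on integer multiplication \cite{OAI} and in the related network coding counterexample of \cite{LLL}. Serving the copies of an edge by a second coding scheme is an idea from \cite{BGS}. Those works bound total wire length or capacity. Here we need a single matrix with a prescribed zero pattern.

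\begin{lemma}\label{net}
Consider a labelled network on $X$ with transfer matrix $A$. Suppose that for each $x\in X$, the labels of input $x$ and output $x$ form a complementary pair of type $(t,d)$. If edge $f$ has type $(t_f,d_f)$, then
\[
|X|\,e(t,d)\le\rank(I-A)+\sum_f e(t_f,d_f).
\]
\end{lemma}
\begin{IEEEproof}
For each $g\in GL(V)$ take $N$ copies of the network, with labels $gL(u)$. This gives $\nu=N|GL(V)|$ copies in all. Their input-output pairs form a multiple $\W$ of $\C(t,d)$ with $\nu|X|$ entries. Their joint transfer matrix is $A\otimes I_\nu$. It is the sum over paths in the original network when each weight $w_f$ is replaced by the matrix $w_fI_\nu$.

The $\nu$ copies of an edge $f$ list the pairs of one orbit equally often. By Lemma \ref{sym}(a), as $N\to\infty$ this family has an admissible matrix $B_f$ with
\[
\rank(I_\nu-B_f)\le(e(t_f,d_f)+o(1))\,\nu .
\]
Replace $w_fI_\nu$ by $w_fB_f$, one edge at a time. A path uses $f$ at most once, so each replacement changes the joint transfer matrix by a matrix of the form $P(B_f-I_\nu)Q$. The final matrix $\widetilde A$ therefore satisfies
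\[
\rank(I-\widetilde A)\le\nu\rank(I-A)+\sum_f\rank(I_\nu-B_f).
\]

A non-zero entry of $\widetilde A$ requires a chain of non-zero entries of the matrices $B_f$ along some path. By admissibility, the labels increase along this chain. Hence $\widetilde A$ is admissible for $\W$, and $\rank(I-\widetilde A)\ge\nu|X|\,e(t,d)$. Divide by $\nu$ and let $N\to\infty$.
\end{IEEEproof}

\subsection{Two different characteristics}
For the rest of this section we fix a prime $p$ and assume one of the following:
\begin{itemize}
\item[(i)] $\chr\K=p$ and $\chr\F\ne p$;
\item[(ii)] $p=2$, $\chr\F=2$ and $\chr\K\ne2$.
\end{itemize}
Case (i) covers every pair of different characteristics. We include case (ii) because all our constants depend on the fields only through $p$, so it gives bounds that are uniform in $\K$.

We start from an instance of the Frankl-Wilson polynomial method \cite{FW}. Let $q$ be a power of $p$, and put $k=2q-1$ and $X=[8]^k$. Let $\Delta$ be the Hamming distance on $X$.

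\begin{lemma}\label{fw}
There are a non-zero $c\in\F$ and a function $\mu:\{0,\dots,k\}\to\K$ with $\mu(0)=1$ such that:

(a) if $m\ge1$ and $\mu(m)\ne0$, then $m=c$ in $\F$;

(b) the matrix $M=(\mu(\Delta(x,y)))_{x,y\in X}$ has rank at most $2^{-q}|X|$.
\end{lemma}
\begin{IEEEproof}
In case (i), take $\mu(m)=(-1)^{q-1}\binom{m-1}{q-1}$ and $c=q$. By Lucas' theorem, for $1\le m\le2q-1$ this vanishes modulo $p$ unless $m=q$.

In case (ii), take $\mu(m)=(-1)^{q-1}\binom{m/2-1}{q-1}$ and $c=1$. The values lie in $\mathbb Z[1/2]$, because the power series $(1+z)^{\pm1/2}$ have coefficients in that ring. They vanish for $m=2,4,\dots,2q-2$. In both cases $\mu(0)=1$ and (a) holds.

In both cases $\mu$ is a rational polynomial of degree $q-1$ whose values at integers lie in a ring, $\mathbb Z$ or $\mathbb Z[1/2]$, that maps to $\K$. Newton's formula gives $\mu(k-w)=\sum_{i<q}c_i\binom wi$ with all $c_i$ in that ring. The number $\binom{k-\Delta(x,y)}{i}$ counts the $i$-sets of coordinates on which $x$ and $y$ agree. As a matrix, it is a sum of $\binom ki$ matrices of rank $8^i$. Hence
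\[
\rank M\le8^{q-1}\sum_{i<q}\binom ki=2^{5q-5},
\]
whereas $|X|=2^{6q-3}$.
\end{IEEEproof}

The following lemma is the main step. It moves $t/d$ towards $1/2$, at the price of an exponentially small additive term and a polynomial factor.

\begin{lemma}\label{step}
Let $q$ be a power of $p$ and $h=16q-7$. For $d\ge1$ and $0\le t\le d$,
\[
e\big(d+(h-2)t,\ hd\big)\le2^{-q}+h^2e(t,d).
\]
In particular, $e(1,h)\le2^{-q}$.
\end{lemma}
\begin{IEEEproof}
Note that $h=8k+1$. Let $\epsilon_1,\dots,\epsilon_8$ be the standard basis of $\F^8$. For $x\in X$ define vectors in $\F^h$ by
\[
b_x=(1,\epsilon_{x_1},\dots,\epsilon_{x_k}),\quad b'_x=(c-k,\epsilon_{x_1},\dots,\epsilon_{x_k}).
\]
Then $b'_y\cdot b_x=c-\Delta(x,y)$. Let $U_x=\mathrm{span}(b_x)$ and $W_x=(b'_x)^\perp$, where $\perp$ refers to the dot product. Since $c\ne0$, we have $U_x\oplus W_x=\F^h$. By Lemma \ref{fw}(a),
\begin{equation}\label{incl}
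x\ne y,\ \mu(\Delta(x,y))\ne0\ \Longrightarrow\ U_x\subseteq W_y .
\end{equation}

We build a network that rewrites a word one coordinate at a time and counts the changes. For $0\le i\le k$, layer $i$ has nodes $(z,m)$ with $z\in X$ and $0\le m\le i$. The inputs are the nodes of layer $0$.
\begin{itemize}
\item For $i\in[k]$, node $(z,m)$ of layer $i-1$ has an edge of weight $1$ to node $(z',m+\Delta(z,z'))$ of layer $i$, for each of the eight words $z'$ that agree with $z$ outside coordinate $i$.
\item Node $(y,m)$ of layer $k$ has an edge of weight $-\mu(m)$ to output $y$, provided that $m\ge1$ and $\mu(m)\ne0$.
\end{itemize}
From input $x$ to node $(y,m)$ of layer $k$ there is exactly one path if $m=\Delta(x,y)$, and none otherwise. So the transfer matrix is $I-M$. The number of edges is at most $(4k^2+5k)|X|\le h^2|X|$.

If $u$ is output $y$, let $R(u)=W_y$. For any other node $u$, let $R(u)$ be the sum of the $U_x$ over all inputs $x$ from which $u$ can be reached. Then $R(u)\subseteq R(u')$ for every edge $u\to u'$. For edges into outputs this is (\ref{incl}), and for the others it is clear. Now give $u$ the label
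\[
L(u)=R(u)^{d-t}\oplus\big(R(u)^\perp\big)^{t}\subseteq(\F^h)^d .
\]

Suppose $\dim R$ increases by $j$ along an edge. Then each of the first $d-t$ summands grows by $j$ dimensions, and each of the last $t$ shrinks by $j$ dimensions. The edge thus has type $(jt,jd)$, and $e(jt,jd)\le e(t,d)$ by Lemma \ref{sym}(b).

Since $U_x\oplus W_x=\F^h$, also $U_x^\perp\oplus W_x^\perp=\F^h$. So the labels of input $x$ and output $x$ are complementary. The former has dimension $(d-t)+(h-1)t$. Lemmas \ref{net} and \ref{fw}(b) now give the inequality. The last assertion is the case $(t,d)=(0,1)$.
\end{IEEEproof}

\begin{lemma}\label{qual}
For all $a>2$ and $\delta>0$, there are positive integers $t\le d$, depending only on $p,a,\delta$, with $d\le at$ and $e(t,d)\le\delta$.
\end{lemma}
\begin{IEEEproof}
For $j\ge2$, let $q_j$ be the least power of $p$ that is at least $5j\log j$, and let $h_j=16q_j-7$. Then $h_j\le80p\,j\log j$. Choose $j_0\ge2$ so that $h_j\le j^2$ for all $j\ge j_0$, and $\sum_{j\ge j_0}j^{-j}\le\delta$.

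Start from the type $(0,1)$ and apply Lemma \ref{step} with $q_{\ell},q_{\ell-1},\dots,q_{j_0}$, in this order. For every $\ell\ge j_0$, the resulting type $(t,d)$ satisfies
\[
e(t,d)\le\sum_{j=j_0}^{\ell}2^{-q_j}\prod_{i=j_0}^{j-1}h_i^2\le\sum_{j\ge j_0}j^{-5j}j^{4j}\le\delta .
\]
One application of Lemma \ref{step} multiplies $1-2t/d$ by $1-2/h$. Hence
\[
1-\frac{2t}{d}=\prod_{j=j_0}^{\ell}\left(1-\frac2{h_j}\right).
\]
As $\sum_j1/(j\log j)$ diverges, this product tends to $0$ when $\ell\to\infty$. So $d\le at$ for large $\ell$.
\end{IEEEproof}

\subsection{Reducing the defect}
The dimension in Lemma \ref{qual} is very large in terms of $\delta$. A second network reduces a defect that is already small, while changing $d/t$ only slightly.

\begin{lemma}\label{amp}
For all positive integers $k,s,h$ and $1\le t\le d$,
\[
e\big(kt,(k+sh)d\big)\le\big(k\,e(t,d)\big)^{s+1}+ks\,e(1,h).
\]
\end{lemma}
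\begin{IEEEproof}
Fix $\delta>e(t,d)$. Choose a multiple $(U_i,W_i)_{i\in J}$ of $\C(t,d)$ and an admissible $A$ such that $B=I-A$ has rank at most $\delta|J|$. Put $X=J^k$.

Expand $I=(A+B)^{\otimes k}$, and let $A'$ be the sum of the terms with at most $s$ factors $B$. For $S\subseteq[k]$, let $E_S\subseteq\K^X$ be the tensor product that has the column space of $B$ in the positions of $S$, and $\K^J$ elsewhere. Each omitted term has its column space inside some $E_S$ with $|S|=s+1$. Hence
\[
\rank(I-A')\le\tbinom{k}{s+1}\delta^{s+1}|X|\le(k\delta)^{s+1}|X| .
\]

We compute $A'$ by a network that counts the factors $B$. Its inputs are the nodes $(z,0)$, $z\in X$, forming layer $0$. Layers $1,\dots,k$ have nodes $(z,m)$ with $z\in X$ and $0\le m\le s$. Fix a chain $Z_0\subset\dots\subset Z_s=\F^{shd}$ with $\dim Z_m=mhd$. Node $(z,m)$ of layer $j$ has the label
\[
W_{z_1}\oplus\dots\oplus W_{z_j}\oplus U_{z_{j+1}}\oplus\dots\oplus U_{z_k}\oplus Z_m
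\]
in $(\F^d)^k\oplus\F^{shd}$. Output $z$ has the same label as node $(z,s)$ of layer $k$. The edges are as follows.
\begin{enumerate}
\item Suppose $z'$ agrees with $z$ outside coordinate $j$, and $w=A_{z'_jz_j}\ne0$. From layer $j-1$ to layer $j$, put an edge $(z,m)\to(z',m)$ of weight $w$. If $m<s$, also put an edge $(z,m)\to(z',m+1)$ of weight $-w$.
\item If $m<s$, put an edge $(z,m)\to(z,m+1)$ of weight $1$ from layer $j-1$ to layer $j$.
\item Join each $(z,m)$ of layer $k$ to output $z$ with weight $1$.
\end{enumerate}
Step $j$ thus either applies $A$ to coordinate $j$ and keeps $m$, or applies $B$ and increases $m$. So the transfer matrix is $A'$.

Labels increase along edges of the first and third kinds. There are at most $ks|X|$ edges of the second kind. Each has type $(t,d+hd)$, and Lemma \ref{sym}(b) gives
\[
e(t,d+hd)\le e(t,ht)\le e(1,h).
\]
The input-output pairs are complementary of type $(kt,(k+sh)d)$. Apply Lemma \ref{net} and let $\delta$ decrease to $e(t,d)$.
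\end{IEEEproof}

\begin{theorem}\label{decay}
Assume (i) or (ii), and let $a>2$ and $0<\gamma<1/2$. There is $d_0$, depending only on $p,a,\gamma$, such that
\[
e(t,d)\le2^{-d^\gamma}\quad\text{whenever } d\ge d_0 \text{ and } 0\le t\le d/a .
\]
\end{theorem}
\begin{IEEEproof}
Fix $2<a_1<a_2<a$, and $0<\eta<1$ with $(2+\eta)\gamma<1$. Say that a type $(t,d)$ with $t\ge1$ has \textit{level} $s$ if $e(t,d)\le2^{-s}$. For a large integer $s$ put
\[
s'=\lceil4\log s\rceil,\qquad k=\lceil s^{2+\eta}\rceil,\qquad h=32ps .
\]
The least power $q$ of $p$ with $q\ge2s$ satisfies $16q-7\le h$. So $e(1,h)\le2^{-2s}$ by Lemmas \ref{step} and \ref{sym}(b). If $(t,d)$ has level $s'$ and $s$ is large, then Lemma \ref{amp} gives
\[
e\big(kt,(k+sh)d\big)\le(ks^{-4})^{s+1}+ks\,2^{-2s}\le2^{-s}.
\]
Thus we can pass from level $s'$ to level $s$. For large $s$, this step multiplies $d/t$ by at most $1+32ps^{-\eta}$, and $d$ by at most $2s^{2+\eta}$.

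Choose $s_0\ge2$ so that these statements and $s'\le s/2$ hold for all $s>s_0$, and so that
\[
\prod_{i\ge0}\big(1+32p(2^is_0)^{-\eta}\big)\le a_2/a_1 .
\]
By Lemma \ref{qual}, fix a type of level $s_0$ with $d/t\le a_1$.

Given $s>s_0$, follow the sequence $s,s',s'',\dots$ until it is at most $s_0$. Starting from the fixed type, climb back along this sequence. Each term is at most half the preceding one, so we reach a type $(t_s,d_s)$ of level $s$ with $d_s/t_s\le a_2$. There are at most $\log s'$ steps before the last, and each multiplies the dimension by at most $2(s')^3$. Hence $d_s\le s^{2+\eta+o(1)}$.

Finally, let $d$ be large and $t\le d/a$. Take $s=\lceil d^\gamma\rceil$, so that $d_s=o(d)$, and let $j=\lfloor d/d_s\rfloor$. Then $jd_s\le d$ and $jt_s\ge(d-d_s)/a_2\ge t$. By Lemma \ref{sym}(b),
\[
e(t,d)\le e(jt_s,jd_s)\le e(t_s,d_s)\le2^{-d^\gamma}.
\]
This proves the theorem.
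\end{IEEEproof}

\section{The Broadcast Rates of Orthogonality Graphs and their Complements}\label{secgraphs}
Let $t$ and $d$ be even with $2\le t\le d/2$. Give $V=\F^d$ a non-degenerate alternating form, to which $\perp$ now refers. A subspace $U$ is \textit{non-degenerate} if $U\cap U^\perp=0$. Let $H_{\F}(d,t)$ be the graph whose vertices are the non-degenerate $t$-dimensional subspaces, with $U$ and $U'$ adjacent if $U\subseteq U'^{\perp}$. This relation is symmetric and has no loops.

The pairs $(U,U^\perp)$ do not form a union of $GL(V)$-orbits, so Lemma \ref{sym}(a) does not apply to them directly. We get around this by passing through a uniformly chosen intermediate subspace, as in two-phase routing \cite{VB}.

\begin{theorem}\label{main}
Let $\F$ and $\K$ be finite fields of different characteristics, and let $a>2$ and $0<\gamma<1/4$. For even $t$, put $d=2\lfloor at/2\rfloor$. Let $G$ be the complement of $H_{\F}(d,t)$, and $n$ its number of vertices. For all sufficiently large even $t$,
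\[
\beta_{vl}^{\F}(G)\le a\quad\text{and}\quad\beta_{vl}^{\K}(\Gb)\le n\,2^{-(\log n)^\gamma}.
\]
The threshold for $t$ depends only on $a$, $\gamma$, $\F$ and $\chr\K$. If $\chr\F=2$, it does not depend on $\K$.
\end{theorem}
\begin{IEEEproof}
Choose a basis for every vertex, and form the Gram matrix of all these vectors under the alternating form. It has rank at most $d$. Its $t\times t$ diagonal blocks are invertible, and the block of two orthogonal vertices is zero. So it fits $G$, and $\beta_{vl}^{\F}(G)\le d/t\le a$ by (\ref{fit}).

Next we count vertices. Let $r=|\F|$, and let $n_0$ be the number of all $t$-dimensional subspaces of $V$. Witt's theorem and the formula $|Sp_{2m}(r)|=r^{m^2}\prod_{i=1}^m(r^{2i}-1)$ give
\[
n=\frac{|Sp_d(r)|}{|Sp_t(r)|\,|Sp_{d-t}(r)|}\ge r^{t(d-t)}.
\]
On the other hand,
\[
n_0\le r^{t(d-t)}\prod_{i\ge1}(1-2^{-i})^{-1}<4r^{t(d-t)}.
\]
Hence $n_0\le4n$ and $\log n=\Theta(t^2)$.

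Let $J$ be the set of all pairs $(U,Y)$ of subspaces with $\dim U=t$ and $\dim Y=d/2$. Consider two families indexed by $J$,
\[
\W_1=(U,Y)_{(U,Y)\in J},\qquad\W_2=(Y,U^\perp)_{(U,Y)\in J}.
\]
Each lists all pairs of subspaces of two given dimensions exactly once, so each is a union of $GL(V)$-orbits.

In every pair, the second dimension exceeds the first by $g=d/2-t$. So the type is $(b,2b+g)$ for some $b\ge0$. Moreover $b\le t$: in $\W_1$ because $\dim U=t$, and in $\W_2$ because $U^\perp$ has codimension $t$. With $\varepsilon=(a-2)/4$ we have $g\ge\varepsilon t$ for large $t$. Therefore
\[
2b+g\ge(2+\varepsilon)b\quad\text{and}\quad2b+g\ge\varepsilon t .
\]

Fix $\gamma'$ with $2\gamma<\gamma'<1/2$, and put $\delta=2^{-(\varepsilon t)^{\gamma'}}$. Apply Theorem \ref{decay} with $2+\varepsilon$ and $\gamma'$, using case (ii) if $\chr\F=2$ and case (i) otherwise. Together with Lemma \ref{sym}(a) and (D1), it shows that both families have defect at most $\delta$ for large $t$. So, for a large enough $N$, there are matrices $A_i$ admissible for $N\W_i$, $i=1,2$, with $\rank(I-A_i)\le2\delta N|J|$.

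Put $A=A_2A_1$. From $I-A=(I-A_2)+A_2(I-A_1)$ we get
\[
\rank(I-A)\le4\delta N|J| .
\]
Group the indices into blocks according to $U$. Every block has size $T=N|J|/n_0$. If the $(U',U)$ block of $A$ is non-zero, then $U\subseteq Y\subseteq U'^\perp$ for some $Y$.

Now retain only the blocks of non-degenerate subspaces. The diagonal blocks of $A$ then vanish, and so do the blocks of non-adjacent vertices of $H_{\F}(d,t)$. Hence this principal submatrix of $I-A$ fits $H_{\F}(d,t)=\Gb$. By (\ref{fit}),
\[
\beta_{vl}^{\K}(\Gb)\le4\delta n_0\le16\delta n .
\]
Since $\log n=\Theta(t^2)$ and $\gamma'>2\gamma$, we have $16\delta\le2^{-(\log n)^\gamma}$ for large $t$.
\end{IEEEproof}

\begin{remark*}
Over a fixed field, the message length of the code for $G$ has to grow. Suppose a linear code for $G$ has message length $T$ and codeword length $l$. Two vertices with the same $l\times T$ precoding matrix must be adjacent in $G$. Hence $\beta(\Gb)\ge\alpha(\Gb)\ge n/|\F|^{lT}$.
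\end{remark*}

Applying (\ref{ng}) over $\K$ turns the code for $\Gb$ into a lower bound for $G$.

\begin{corollary*}
For all $a>2$ and $0<\gamma<1/4$, there are infinitely many graphs $G$ with $\beta(G)\le a$ such that $\beta_{vl}^{\K}(G)\ge2^{(\log|V(G)|)^\gamma}$ for every finite field $\K$.
\end{corollary*}
\begin{IEEEproof}
Fix $\gamma<\gamma_1<1/4$. Let $G_2$ and $G_3$ be the graphs of Theorem \ref{main} for $\F_2$ and $\F_3$, with exponent $\gamma_1$ and the same large $t$. Let $G$ consist of $G_2$, $G_3$ and all edges between them.

Encode the two parts separately into binary words of equal length, and broadcast their sum modulo $2$. Every receiver can compute the word of the other part and remove it. So $\beta(G)\le a$.

A linear code for $G$ restricts to one for each part. Take $i=2$ if $\chr\K$ is odd, and $i=3$ otherwise. By (\ref{ng}) and Theorem \ref{main},
\[
\beta_{vl}^{\K}(G)\ge\beta_{vl}^{\K}(G_i)\ge2^{(\log|V(G_i)|)^{\gamma_1}},
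\]
with a threshold for $t$ that is independent of $\K$. Both $\log|V(G_i)|$ and $\log|V(G)|$ are $\Theta(t^2)$, and the claim follows.
\end{IEEEproof}

\section{On the Tradeoff at Every Rate}\label{sectrade}
It remains to treat equal characteristics, and rates up to $2$. The Kneser graph $KG(m,r)$ has the $r$-subsets of $[m]$ as vertices, two being adjacent if they are disjoint. The $m$ independent sets $\{S:i\in S\}$ cover each vertex $r$ times. So the complement has vector linear rate at most $\chi_f(KG(m,r))\le m/r$ over every finite field.

\begin{lemma}\label{kneser}
Let $q$ be a power of $\chr\K$, let $r\ge1$, and let $m=2r+q$. Then
\[
\beta_{vl}^{\K}(KG(m,r))\le\binom{m-1}{r-1}+\sum_{0\le i<r-q}\binom{m-1}{i}.
\]
\end{lemma}
\begin{IEEEproof}
The matrix $M_{ST}=\binom{|S\cap T|-1}{r-1}$ has entry $1$ if $S=T$, entry $(-1)^{r-1}$ if $S\cap T=\emptyset$, and entry $0$ otherwise. So it fits $KG(m,r)$. Its principal submatrix on the sets containing $m$ is an identity matrix of order $\binom{m-1}{r-1}$. It suffices to bound the rank of the Schur complement of this submatrix.

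Let $S$ and $T$ avoid $m$, and put $x=|S\cap T|$. Exactly $\binom{q+x-1}{r-1}$ vertices contain $m$ and are disjoint from $S\cup T$. So the $(S,T)$ entry of the Schur complement is
\[
\binom{x-1}{r-1}-\binom{q+x-1}{r-1}=-\binom{x-1}{r-1-q}.
\]
Here we used $(1+z)^{q+x-1}=(1+z^q)(1+z)^{x-1}$ in $\K[[z]]$.

If $r\le q$, the right side is zero. Otherwise it is an integer combination of the $\binom xi$ with $i<r-q$. The matrix with entries $\binom{|S\cap T|}{i}$ is a sum of $\binom{m-1}{i}$ matrices of rank one, one for each $i$-subset of $[m-1]$. The lemma follows.
\end{IEEEproof}

For $r\le q$, these graphs meet (\ref{ng}) with equality over $\K$. For instance, over $\F_3$ the graph $KG(7,2)$ and its complement have rates $6$ and $7/2$, on $21$ vertices.

\begin{theorem}\label{trade}
Let $\F$ and $\K$ be finite fields. Both $\rho(a)$ and $\rho_{\F,\K}(a)$ equal $1$ for $1\le a<2$, and equal $1/2$ for $a=2$. For every real $a>2$, we have $\rho(a)=0$ and
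\[
\rho_{\F,\K}(a)=\begin{cases}1/a&\text{if }\chr\F=\chr\K,\\ 0&\text{if }\chr\F\ne\chr\K.\end{cases}
\]
\end{theorem}
\begin{IEEEproof}
If $\beta(G)<2$ then $\alpha(G)=1$. So $G$ is complete, and $\Gb$ has rate $n$ for both kinds of codes.

If $\beta(G)\le2$ then, by Lemma \ref{known}, $\Gb$ has no induced odd cycle and is therefore bipartite. So $\beta_{vl}^{\K}(\Gb)\ge\beta(\Gb)\ge\alpha(\Gb)\ge n/2$. Equality holds when $\Gb$ is a single edge.

Let $a>2$. Theorem \ref{main} gives both zero values. If the characteristics agree, then (\ref{ng}) over a common finite extension of $\F$ and $\K$ gives $\rho_{\F,\K}(a)\ge1/a$.

For the matching upper bound, let $q\to\infty$ through the powers of $\chr\K$. Put $r=\lceil q/(a-2)\rceil$, $m=2r+q$ and $\Gb=KG(m,r)$. Then $\beta_{vl}^{\F}(G)\le m/r\le a$ and $r/m\to1/a$. For $1\le i\le r$ we have
\[
\binom{m-1}{i-1}\le\theta\binom{m-1}{i},\qquad\theta=\frac r{m-r},
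\]
and $\theta\to1/(a-1)<1$. Hence Lemma \ref{kneser} gives
\[
\frac{\beta_{vl}^{\K}(\Gb)}{\binom mr}\le\frac rm\left(1+\frac{\theta^q}{1-\theta}\right)\longrightarrow\frac1a .
\]
This completes the proof.
\end{IEEEproof}

\section{Discussion}\label{secdisc}
We have shown that a bound $\beta(G)\le a$ forces $\beta(\Gb)=\Omega(n)$ exactly when $a\le2$. How fast $\beta(\Gb)/n$ can decay for a fixed $a>2$ remains open.

For the graphs of Theorem \ref{main}, the exponent $\gamma$ cannot exceed $1/2$. Indeed, the vertices containing a fixed non-zero vector form an independent set of $H_{\F}(d,t)$, of density at least $|\F|^{-d}=2^{-O(\sqrt{\log n})}$. A bounded rate together with a complementary rate $n^{1-\Omega(1)}$ would therefore need different graphs.

We also do not know whether $\beta(\Gb)=o(n)$ is possible when $G$ has a scalar linear code of bounded length. By the remark after Theorem \ref{main}, the size of the field would have to grow.

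\end{document}
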